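# Rate-Optimal Estimation and Sampling for Linear Belief Models Under a Variance Bound Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-optimal sampling in linear regression rests on a large deviations law for least squares with normal residuals. We derive its distribution-free counterpart. The residuals need only have conditional mean zero and conditional variance at most a known $\sigma^2$, and their law may vary with the covariates and the past. For an allocation $\xi$ on a compact design space, the quadratic rate function of normal theory is replaced by $\frac12\int\log(1+(x^\top u)^2/\sigma^2)\,\xi(dx)$. A single estimator guarantees this rate for all error events at once, up to an explicit cap that cannot be dropped in general. For static allocations, its exponent for misordering pairs of solutions is exactly minimax whenever that exponent is below the cap. On the unit sphere, for any tolerance up to $\sigma$, the minimax static allocation is uniform (up to signs), and no allocation with finite support is optimal. Finally, any sequential procedure built for normal residuals can be converted into a distribution-free one that retains nearly all of its error exponent, provided that exponent is small.

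**Keywords:** simulation optimization • linear regression • large deviations • heavy tails • optimal design

## 1. Introduction

Let responses be generated according to

$$y_m=\beta^\top x_m+\varepsilon_m,\qquad m=1,\dots,n, \tag{1}$$

where $\beta\in\mathbb R^d$ is unknown and the experimenter picks each $x_m$ from a compact set $\mathcal X$ that spans $\mathbb R^d$. An estimate $b_n$ of $\beta$ is used to compare solutions. If two solutions differ by a vector $v$ with $\beta^\top v\ge\delta$, and yet $b_n^\top v\le0$, they are ranked in the wrong order. We want the probability of any such error to vanish as quickly as possible.

Glynn and Juneja (2004) proposed to allocate samples so as to maximize the exponential decay rate of an error probability. Zhou and Ryzhov (2023) carried this idea to the continuous model (1). For independent $\mathcal N(0,\sigma^2)$ residuals, they showed that the least squares error $u$ has rate function $u^\top Au/(2\sigma^2)$, where $A$ is the limiting second moment matrix of the design. From this they derived an allocation supported on an orthonormal basis. They also pointed out that the analysis becomes far less tractable without normality.

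The difficulty is not only technical. Simulation output is rarely normal, and the central limit theorem says nothing about error exponents. With polynomial tails, least squares has exponent zero. Moreover, exponential guarantees require some prior restriction on the output distribution, such as a moment bound (Glynn and Juneja 2018). We therefore ask what remains of the theory if we assume only that

$$\mathbb E(\varepsilon_m\mid\mathcal F_{m-1})=0,\qquad \mathbb E(\varepsilon_m^2\mid\mathcal F_{m-1})\le\sigma^2, \tag{2}$$

where $\sigma$ is known and $\mathcal F_{m-1}$ contains the past together with $x_m$. We call such residuals *admissible*.

Sharp answers are available for a scalar mean. Catoni (2012) and Lee and Valiant (2022) recover the normal constant for small deviations, using estimators tuned to one confidence level. Devroye et al. (2016) handle many levels at once when the variance is known, at the price of a larger constant. The closest work to ours is by van Parys and Zwart (2026), who show that the optimal exponent at a prescribed margin equals the Hellinger exponent of a two-point test. The extremal distributions for such tests, under given means and variances, were found by Nishiyama (2021).

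For regression with heavy tails, there are estimators with strong finite-sample guarantees (Audibert and Catoni 2011, Hsu and Sabato 2016, Tajdini et al. 2026), including some for designed or sequential experiments (Camilleri et al. 2021, Li and Sun 2024). These guarantees identify the error only up to constant factors, so they cannot determine a rate-optimal allocation.

In this paper, we show that the rate function belonging to (2) is

$$I_\xi(u)=\frac12\int\log\Big(1+\frac{(x^\top u)^2}{\sigma^2}\Big)\,\xi(dx), \tag{3}$$

where $\xi$ is the limiting distribution of the design points. Theorem 1 constructs one estimator that guarantees this rate in all directions and at all levels up to a cap. The cap is the smallest rate of an error that moves some prediction by a full $\sigma$. The underlying bound holds for finite $n$ and for any sequential sampling rule. Theorem 2 and Corollary 1 show that, under a static allocation, no estimator has a better worst-case exponent for ordering solutions. Proposition 1 shows that the cap cannot be dropped.

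The main obstacle is that pairwise tests control only the diameter of a set of plausible coefficient vectors. Passing from the diameter to a center ordinarily loses a constant factor, as Gupta et al. (2024) explain for multivariate means. In addition, we need the same center to serve at every confidence level. We overcome both problems with an inequality that compares several hypotheses to their weighted average, followed by a fixed-point argument.

There are two consequences for sampling. First, (3) depends on more than the matrix $A$. On the sphere, with $\delta\le\sigma$, this makes every finitely supported allocation strictly suboptimal in the minimax sense (Theorem 3). Second, every sequential procedure for normal residuals, whatever its goal, has a distribution-free version with nearly the same exponent on all instances where that exponent is small (Theorem 4). This includes procedures for classical ranking and selection.

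## 2. Large Deviations Under a Variance Bound

Let $\varphi(t)=\frac12\log(1+t^2)$. This function is even, increasing in $|t|$, and $\frac12$-Lipschitz. Define the norm $\|u\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top u|$, and let

$$I_n(u)=\frac1n\sum_{m=1}^n\varphi\Big(\frac{x_m^\top u}{\sigma}\Big),\qquad r_n=\min_{\|u\|_{\mathcal X}=\sigma}I_n(u). \tag{4}$$

Then $I_n$ is even, nondecreasing along rays from the origin, and $\frac1{2\sigma}$-Lipschitz in $\|\cdot\|_{\mathcal X}$. Any random numbers generated by the experimenter are independent of everything that precedes them, and are added to the filtration.

### 2.1. Inequalities for Quadratic Tests

In this subsection, $\sigma=1$. Let $\mathcal Q$ be the convex set of strictly positive polynomials $g(e)=c_0+c_1e+c_2e^2$ with $c_0+c_2=1$. Positivity gives $0\le c_2\le1$ and $c_1^2\le4c_0c_2\le1$. Therefore, if $\varepsilon$ has mean zero and variance at most one,

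$$\mathbb E\,g(\varepsilon+h)\le1+2|h|\qquad\text{for all } g\in\mathcal Q,\ |h|\le1. \tag{5}$$

A large product of such polynomials, evaluated at the residuals of a candidate vector, is thus evidence against that candidate. Tests of this kind underlie the work of Catoni (2012) and Agrawal et al. (2020).

Distant candidates will be separated using

$$q_t(e)=\frac12+\frac{(1-te)^2}{2(1+t^2)}\in\mathcal Q.$$

These polynomials satisfy

$$q_t(e)\,q_{-t}(e')\ge1+t^2\qquad\text{whenever } t(e'-e)\ge2t^2. \tag{6}$$

To see this, apply $(1+p^2)(1+p'^2)\ge(p+p')^2$ to $p=(1-te)/\sqrt{1+t^2}$ and $p'=(1+te')/\sqrt{1+t^2}$.

Nearby candidates require unequal weights. The polynomials in the next proof form an explicit dual certificate for the two-point extremality found by Nishiyama (2021), whose argument also counts the roots of a cubic. The further ingredient is inequality (9).

**Lemma 1.** *Let $a_+,a_->0$ and $a_++a_-\le2$. There exist $g_+,g_-\in\mathcal Q$, continuous in $(a_+,a_-)$, such that for all real $y$,*

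$$a_-\log g_+(y-a_+)+a_+\log g_-(y+a_-)\ \ge\ a_-\varphi(a_+)+a_+\varphi(a_-). \tag{7}$$

**Proof.** Write $a_\pm=(1\mp s)\sinh\eta$, where $|s|<1$ and $0<\sinh\eta\le1$. Put

$$\alpha_\pm=(1\mp s)\eta,\qquad S_\pm=\frac{\sinh\alpha_\pm}{\alpha_\pm},\qquad k_\pm=\frac{S_\pm\cosh2\eta-S_\mp}{\sinh2\eta},$$

$$G_\pm(\rho)=\cosh\alpha_\pm\mp\rho\sinh\alpha_\pm+\tfrac12\alpha_\pm k_\pm(\rho^2-1).$$

Note that $\alpha_++\alpha_-=2\eta$. Direct substitution gives

$$e^{2\eta}(S_\pm-k_\pm)=S_\mp+k_\mp. \tag{8}$$

We first check that $G_\pm>0$. Because $\cosh\alpha-1=\sinh\alpha\tanh(\alpha/2)$, the inequality $\alpha_\pm k_\pm>\cosh\alpha_\pm-1$ is equivalent to

$$\frac{\sinh(\alpha_\pm/2)}{\alpha_\pm/2}\,\cosh\Big(\alpha_\mp+\frac{\alpha_\pm}2\Big)>S_\mp .$$

This holds because $S_\mp\le\cosh\alpha_\mp$. In particular $k_\pm>0$, and (8) then gives $\alpha_\pm k_\pm<\sinh\alpha_\pm$. Hence the discriminant of $G_\pm$, which equals $(\alpha_\pm k_\pm-\cosh\alpha_\pm)^2-1$, is negative.

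Next, let $F=\alpha_+^{-1}\log G_++\alpha_-^{-1}\log G_-$. We have $G_\pm(1)=e^{\mp\alpha_\pm}$ and $G_\pm(-1)=e^{\pm\alpha_\pm}$, so $F(1)=F(-1)=0$. By (8),

$$F'(1)=e^{\alpha_+}(k_+-S_+)+e^{-\alpha_-}(k_-+S_-)=0,$$

and likewise $F'(-1)=0$. Rolle's theorem supplies a third zero of $F'$ in $(-1,1)$. The product $G_+G_-F'$ is a cubic with positive leading coefficient, so the successive signs of $F'$ are $-,+,-,+$. Consequently, $F\ge0$ everywhere.

Now define

$$g_\pm(e)=K\,G_\pm\Big(\frac{e\pm\sinh\eta}{\cosh\eta}\Big),\qquad K=\frac{\cosh\eta}{\cosh s\eta}.$$

The constant and quadratic coefficients of $g_\pm$ add up to $K(\cosh\alpha_\pm-\tanh\eta\,\sinh\alpha_\pm)=1$, so $g_\pm\in\mathcal Q$. In (7), both $G_+$ and $G_-$ are evaluated at $\rho=(y+s\sinh\eta)/\cosh\eta$. Because $a_-/a_+=\alpha_-/\alpha_+$ and $F\ge0$, the left side of (7) is at least $(a_++a_-)\log K$. It remains to prove

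$$\log\frac{\cosh\eta}{\cosh s\eta}\ \ge\ \frac{1+s}2\,\varphi\big((1-s)\sinh\eta\big)+\frac{1-s}2\,\varphi\big((1+s)\sinh\eta\big). \tag{9}$$

Both sides are even in $s$ and vanish at $\eta=0$. We fix $s\ge0$ and compare their derivatives in $\eta$. Let $T=\sinh^2\eta\le1$, $Z=s^2T$, and $D=1+2T+2Z+(T-Z)^2$. The derivative of the right side is

$$(1-s^2)\tanh\eta\;\frac{(1+T)(1+T-Z)}{D}=(1-s^2)\tanh\eta\,\Big[1-\frac{Z(3-T+Z)}{D}\Big].$$

From $\sinh s\eta\le s\sinh\eta$, we obtain

$$\tanh s\eta\le s\tanh\eta\,\sqrt{\frac{1+T}{1+Z}}\le s\tanh\eta\,\Big[1+\frac{T-Z}{2(1+Z)}\Big].$$

The derivative of the left side therefore satisfies

$$\tanh\eta-s\tanh s\eta\ \ge\ (1-s^2)\tanh\eta\,\Big[1-\frac{Z}{2(1+Z)}\Big].$$

Finally,

$$2(1+Z)(3-T+Z)-D=(1-T)(5+T)+6Z+Z^2\ge0.$$

Thus the left derivative dominates the right one, and (9) follows. Q.E.D.

The weights in Lemma 1 are exactly those that give the points $a_+$ and $-a_-$ mean zero. Every mean-zero distribution is a mixture of such pairs, which lets us treat any number of candidates.

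**Lemma 2.** *Let $w$ be a probability vector, and let $z_0,\dots,z_d$ be real numbers with $\sum_iw_iz_i=0$ and $\max_{i,j}|z_i-z_j|\le2$. There exist $g_0,\dots,g_d\in\mathcal Q$, Borel in $(w,z)$, such that*

$$\sum_iw_i\log g_i(y-z_i)\ \ge\ \sum_iw_i\varphi(z_i)\qquad\text{for all real }y. \tag{10}$$

**Proof.** Let $i$ range over indices with $z_i>0$, and $j$ over those with $z_j<0$. Put $M=\sum_iw_iz_i=\sum_jw_j|z_j|$. If $M=0$, take every polynomial equal to one. Otherwise, let $g^{ij}_\pm$ be given by Lemma 1 with $(a_+,a_-)=(z_i,|z_j|)$, and set

$$g_i=\sum_j\frac{w_j|z_j|}M\,g_+^{ij},\qquad g_j=\sum_i\frac{w_iz_i}M\,g_-^{ij}.$$

The remaining indices receive the polynomial one. All of these belong to $\mathcal Q$ by convexity. By concavity of the logarithm and (7), the left side of (10) is at least

$$\sum_{i,j}\frac{w_iw_j}M\big(|z_j|\varphi(z_i)+z_i\varphi(z_j)\big),$$

which equals the right side. Q.E.D.

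### 2.2. Large Deviations Bounds

We build the estimator from tests on a net, in the tradition of Le Cam and Birgé (see Birgé 2006). As in Devroye et al. (2016), we look for a point that is compatible with all confidence levels. Its existence will follow from the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, in this form (Fan 1961). Let $B\subset\mathbb R^d$ be finite, and let $C_\theta$, $\theta\in B$, be closed sets. If $\operatorname{conv}B'\subseteq\bigcup_{\theta\in B'}C_\theta$ for every nonempty $B'\subseteq B$, then the sets $C_\theta$ have a common point.

**Theorem 1.** *For each $n$, there is an estimator $b_n$, depending only on the data, $\sigma$, and $\mathcal X$, with the following property. For every $\beta$, every sequential sampling rule, all admissible residuals, and every $z\ge0$,*

$$P\big(\min\{I_n(b_n-\beta),\,r_n\}\ge z\big)\ \le\ (75n)^{d(d+1)}\,e^{-nz}. \tag{11}$$

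**Proof.** By rescaling $y$ and $\beta$, assume $\sigma=1$. All distances are measured in $\|\cdot\|_{\mathcal X}$.

Let $\Lambda$ be a maximal $\frac1n$-separated subset of $\mathbb R^d$, and let $U$ be a maximal $\frac1n$-separated subset of $\{u:\|u\|_{\mathcal X}=1\}$. By comparing volumes, $|U|\le(3n)^d$, and any ball of radius two contains at most $(5n)^d$ points of $\Lambda$. Let $W$ be the set of probability vectors $(w_0,\dots,w_d)$ whose entries are multiples of $\frac1{dn}$. Then $|W|=\binom{dn+d}{d}\le(6n)^d$.

A *test* of $\theta\in\Lambda$ is a Borel map $x\mapsto g_x\in\mathcal Q$, and its *score* is

$$\frac1n\sum_{m=1}^n\log g_{x_m}(y_m-\theta^\top x_m).$$

We use two families of tests.

1. For $u\in U$, let $\tau_u(x)=\operatorname{sign}(x^\top u)\,(|x^\top u|-\frac1n)^+$. Every $\theta$ receives the tests $q_{\tau_u(x)}$ and $q_{-\tau_u(x)}$.
2. For each $(\theta_0,\dots,\theta_d)\in\Lambda^{d+1}$ of diameter at most two and each $w\in W$, apply Lemma 2 with $z_i=x^\top(\theta_i-\sum_jw_j\theta_j)$. The resulting $g_i$, viewed as a function of $x$, is a test of $\theta_i$.

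Each $\theta$ receives at most $N=(d+2)(5n)^{d^2}(6n)^d$ tests. Let $L(\theta)$ be their largest score, and let

$$B=\{\theta\in\Lambda: L(\theta)<r_n-1/n\}.$$

*Step 1: The set $B$ has diameter at most two.* Suppose that $\theta,\theta'\in\Lambda$ are at distance at least two. Let $u^*=(\theta-\theta')/\|\theta-\theta'\|_{\mathcal X}$, choose $u\in U$ within $\frac1n$ of $u^*$, and put $t_m=\tau_u(x_m)$. Then $t_m$ lies between zero and $x_m^\top u^*$, and is within $\frac2n$ of the latter. In particular, $t_m\,x_m^\top(\theta-\theta')\ge2t_m^2$. Applying (6) to the residuals of $\theta$ and $\theta'$ gives

$$L(\theta)+L(\theta')\ge\frac2n\sum_m\varphi(t_m)\ge2\Big(I_n(u^*)-\frac1n\Big)\ge2\Big(r_n-\frac1n\Big).$$

So $\theta$ and $\theta'$ cannot both be in $B$. It also follows that $B$ is finite.

*Step 2: The set $B$ has a center.* For $\theta\in B$, define the closed set

$$C_\theta=\{b: I_n(b-\theta)\le L(\theta)+1/n\}.$$

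Let $B'\subseteq B$ and $b\in\operatorname{conv}B'$. By Carathéodory's theorem, $b$ is a convex combination of points $\theta_0,\dots,\theta_d\in B'$, with repetitions allowed. Round the last $d$ weights down to multiples of $\frac1{dn}$ and move the excess to the first. This gives $w\in W$ for which $b'=\sum_iw_i\theta_i$ is within $\frac2n$ of $b$.

Apply (10) with $y=y_m-x_m^\top b'$ and $z_i=x_m^\top(\theta_i-b')$, and average over $m$. We obtain

$$\sum_iw_iL(\theta_i)\ \ge\ \sum_iw_iI_n(b'-\theta_i).$$

Hence $I_n(b'-\theta_i)\le L(\theta_i)$ for some $i$, and the Lipschitz property yields $b\in C_{\theta_i}$. By the KKM lemma, the sets $C_\theta$ have a common point.

Moving that point to a nearest element of $\Lambda$, we find $b\in\Lambda$ with

$$I_n(b-\theta)\le L(\theta)+\frac3{2n}\qquad\text{for all }\theta\in B. \tag{12}$$

Define $b_n$ to be the first such point in a fixed enumeration of $\Lambda$. This choice is measurable. If $B$ is empty, (12) is vacuous.

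*Step 3: The probability bound.* Fix $\theta\in\Lambda$ within $\frac1n$ of $\beta$. If $\theta\notin B$, then $r_n\le L(\theta)+\frac1n$. If $\theta\in B$, then (12) gives $I_n(b_n-\beta)\le L(\theta)+\frac2n$. The event in (11) therefore implies $L(\theta)\ge z-\frac2n$.

For any fixed test of $\theta$, (5) and successive conditioning give

$$\mathbb E\prod_{m=1}^ng_{x_m}(y_m-\theta^\top x_m)\le(1+2/n)^n\le e^2.$$

By Markov's inequality and a union bound, the probability in (11) is at most $e^4Ne^{-nz}$. Finally, $e^4(d+2)6^d\le990^d\le75^d15^{d^2}$, so $e^4N\le(75n)^{d(d+1)}$. Q.E.D.

A *static allocation* $\xi$ is a deterministic sequence $\{x_m\}$ whose empirical distribution converges weakly to $\xi$. Let $r_\xi=\min_{\|u\|_{\mathcal X}=\sigma}I_\xi(u)$. The functions $I_n$ share a Lipschitz constant, so they converge to $I_\xi$ uniformly on compact sets. Also, $\min\{I_n,r_n\}=r_n$ outside the ball of radius $\sigma$. Thus $\min\{I_n,r_n\}$ converges uniformly on $\mathbb R^d$, and Theorem 1 yields

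$$\limsup_{n\to\infty}\frac1n\log\,\sup P(b_n-\beta\in E)\ \le\ -\min\Big\{\inf_{u\in E}I_\xi(u),\ r_\xi\Big\} \tag{13}$$

for every Borel set $E$. The supremum is over all $\beta$ and all admissible residuals.

### 2.3. Optimality of the Rate

The converse applies the usual two-point argument, with an extremal pair of distributions at each design point.

**Theorem 2.** *Fix $x_1,\dots,x_n$ and $\beta_+,\beta_-\in\mathbb R^d$, and let $u=(\beta_+-\beta_-)/2$. There are models $P_\pm$ with coefficients $\beta_\pm$ and independent two-valued residuals of mean zero and variance $\sigma^2$ such that, for every event $H$,*

$$P_+(H)+P_-(H^c)\ \ge\ \exp\big(-nI_n(u)-\sqrt n\,\|u\|_{\mathcal X}/\sigma\big). \tag{14}$$

**Proof.** Define $\eta_m$ by $\sinh\eta_m=x_m^\top u/\sigma$. Let

$$y_m=\tfrac12(\beta_++\beta_-)^\top x_m+s_m\,\sigma\cosh\eta_m,$$

where the $s_m$ are independent signs with $P_\pm(s_m=s)=e^{\pm s\eta_m}/(2\cosh\eta_m)$. Under $P_\pm$, the response $y_m$ has mean $\beta_\pm^\top x_m$ and variance $\sigma^2$. The left side of (14) is at least

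$$\sum_{s\in\{-1,1\}^n}\min\{P_+(s),P_-(s)\}=e^{-nI_n(u)}\,2^{-n}\sum_s e^{-|\sum_ms_m\eta_m|}.$$

By Jensen's inequality, the average over $s$ is at least $\exp(-(\sum_m\eta_m^2)^{1/2})$. The result follows because $|\eta_m|\le\|u\|_{\mathcal X}/\sigma$. Q.E.D.

Now let $V=-V$ be a nonempty compact set of nonzero differences between solutions, and let $\delta>0$. The error event is

$$\mathcal E_n=\{\text{some }v\in V\text{ has }\beta^\top v\ge\delta\text{ and }b_n^\top v\le0\}. \tag{15}$$

**Corollary 1.** *For a static allocation $\xi$, let $R=\inf\{I_\xi(u):\max_{v\in V}v^\top u\ge\delta\}$. If $R\le r_\xi$, then*

$$\lim_{n\to\infty}\frac1n\log\ \inf_{\text{estimators}}\ \sup P(\mathcal E_n)=-R,$$

*where the supremum is over all $\beta$ and all admissible residuals. The estimator of Theorem 1 attains this exponent for all such $V$ and $\delta$ simultaneously.*

**Proof.** On $\mathcal E_n$, some $v\in V$ has $(-v)^\top(b_n-\beta)\ge\delta$, so (13) gives the upper bound. For the lower bound, take any $u$ and $v\in V$ with $v^\top u\ge\delta$. Apply Theorem 2 with $\beta_\pm=\pm u$ and $H=\{b^\top v\le0\}$, where $b$ is an arbitrary estimator. Then $H$ is an error under $P_+$, and $H^c$ is an error under $P_-$. Q.E.D.

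The condition $R\le r_\xi$ holds, for example, when $V\supseteq\mathcal X\setminus\{0\}$ and $\delta\le\sigma$. It also holds for all small $\delta$ when the support of $\xi$ spans $\mathbb R^d$. Some restriction of this kind is unavoidable.

**Proposition 1.** *With $d=\sigma=1$, there is a static allocation on two points for which no sequence of estimators satisfies (13) with $r_\xi$ replaced by $\infty$.*

**Proof.** Let $\xi$ put mass $p=1/(10\log M)$ on a large number $M$, and the rest on $1$. As $M\to\infty$, we have $I_\xi(t)\to\varphi(t)+0.1$ for each $t>0$. Take $P_\pm$ from Theorem 2 with $\beta_+=1$ and $\beta_-=0$. Let $Q$ make the signs independent, fair at $x=1$, and distributed as under $P_-$ at $x=M$.

By the law of large numbers, $\frac1n\log(dQ/dP_\pm)\to\kappa_\pm$ in $Q$-probability, where

$$\kappa_-=(1-p)\varphi(\tfrac12),\qquad\kappa_+=\kappa_-+2p\,\eta\tanh\eta,\qquad\sinh\eta=M/2.$$

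As $M\to\infty$, these tend to $\varphi(\frac12)<0.112$ and $\varphi(\frac12)+0.2<0.312$. On the other hand, $\varphi(\frac14)+0.1>0.130$ and $\varphi(\frac34)+0.1>0.323$. We may thus fix $M$ with $\kappa_-<I_\xi(\frac14)$ and $\kappa_+<I_\xi(\frac34)$.

For any estimators, one of the events $\{b_n\ge\frac14\}$ and $\{b_n<\frac14\}$ has $Q$-probability at least $\frac12$ for infinitely many $n$. Along that subsequence, a change of measure gives either

$$P_-\big(|b_n|\ge\tfrac14\big)\ge e^{-n\kappa_--o(n)}\qquad\text{or}\qquad P_+\big(|b_n-1|\ge\tfrac34\big)\ge e^{-n\kappa_+-o(n)}.$$

Each contradicts the uncapped bound. Q.E.D.

We can also quantify the cost of giving up normality. Suppose that $A=\int xx^\top\xi(dx)$ is invertible, and let $\ell=\max_{x\in\mathcal X}x^\top A^{-1}x$.

**Corollary 2.** *Let $G=\inf_{u\in E}u^\top Au/(2\sigma^2)$ be the normal-theory exponent of an error set $E$. Then the exponent guaranteed by (13) lies between $\frac1{2\ell}\log(1+\min\{2\ell G,1\})$ and $G$.*

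**Proof.** The upper bound follows from $\varphi(t)\le t^2/2$. For the lower bound, let $T=\ell\,u^\top Au/\sigma^2$. By the Cauchy–Schwarz inequality, $(x^\top u)^2/\sigma^2\le T$ on $\mathcal X$. Concavity of the logarithm then gives $I_\xi(u)\ge\frac1{2\ell}\log(1+T)$. If $\|u\|_{\mathcal X}=\sigma$, then $T\ge1$, so $r_\xi\ge\frac1{2\ell}\log2$. Q.E.D.

For the $\beta$-dependent allocation of Zhou and Ryzhov (2023), with $d$ and $\sigma$ fixed, $\ell=O(1/\delta)$ and $G=O(\delta^2)$. Their exponent is therefore preserved up to a factor $1-O(\delta)$, for all admissible residuals, once least squares is replaced by $b_n$.

## 3. Solving for the Distribution-Free Allocation

We now take the geometry of Zhou and Ryzhov (2023). Let $d\ge2$, let both $\mathcal X$ and $V$ be the Euclidean unit sphere, and let $\|\beta\|=1$ and $0<\delta<1$. Unlike those authors, we fix the allocation without knowledge of $\beta$ and judge it by its worst case.

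With normal residuals and least squares, the worst-case exponent is $\delta^2\lambda_{\min}(A)/(2\sigma^2)$. Equal sampling of any orthonormal basis is then as good as the uniform distribution $\nu$ on the sphere. Under (2), this is no longer true.

**Theorem 3.** *Suppose that $a=\delta/\sigma\le1$. Under a static allocation $\xi$, the minimax exponent of (15), over unit vectors $\beta$ and admissible residuals, is*

$$R(\xi)=\min_{\|w\|=1}\int\varphi(a\,x^\top w)\,\xi(dx).$$

*Furthermore,*

$$R(\xi)\le R^*=\int\varphi(a\,x^{(1)})\,\nu(dx), \tag{16}$$

*where $x^{(1)}$ is the first coordinate of $x$. Equality holds if and only if the average of $\xi$ and its reflection through the origin equals $\nu$. In particular, no allocation with finite support is optimal.*

**Proof.** Here $\|\cdot\|_{\mathcal X}$ is the Euclidean norm, so $a\le1$ implies $R(\xi)\le r_\xi$. An error requires $\|b_n-\beta\|\ge\delta$, and (13) shows that $R(\xi)$ is attained. Conversely, let $w$ achieve the minimum and let $e$ be a unit vector orthogonal to $w$. Theorem 2 with $\beta_\pm=\sqrt{1-\delta^2}\,e\pm\delta w$ and $H=\{b^\top w\le0\}$ shows that no estimator $b$ does better.

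By rotation invariance, the $\nu$-average of the continuous function $w\mapsto I_\xi(\delta w)$ equals $R^*$ for every $\xi$. This proves (16), with equality if and only if that function is constant. It is constant when the symmetrization of $\xi$ is $\nu$.

Now suppose that it is constant. Let $\mu$ be the law of $x^{(1)}$ under $\nu$, and let $\Pi_k$ be the orthogonal polynomial of degree $k$ for $\mu$, normalized by $\Pi_k(1)=1$. The Funk–Hecke formula (Groemer 1996) states that, for a spherical harmonic $Y$ of degree $k$,

$$\int\varphi(a\,x^\top w)Y(w)\,\nu(dw)=\lambda_kY(x),\qquad\lambda_k=\int\varphi(as)\Pi_k(s)\,\mu(ds).$$

Integrating against $\xi$ gives $\lambda_k\int Y\,d\xi=0$ for all $k\ge1$.

We claim that $\lambda_k\ne0$ for even $k\ge2$. Because $\varphi(as)=\int_0^a\big(1-\frac1{1+c^2s^2}\big)\frac{dc}c$, we have

$$\lambda_k=-\int_0^a h(c)\,\frac{dc}c,\qquad h(c)=\int\frac{\Pi_k(s)}{1+c^2s^2}\,\mu(ds).$$

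The polynomial $\Pi_k$ is even, so $(\Pi_k(s)-\Pi_k(\mathrm i/c))/(1+c^2s^2)$ is a polynomial of degree $k-2$. It is orthogonal to $\Pi_k$, whence

$$\Pi_k(\mathrm i/c)\,h(c)=\int\frac{\Pi_k(s)^2}{1+c^2s^2}\,\mu(ds)>0.$$

Thus the continuous function $h$ has no zero on $(0,a]$, which proves the claim.

It follows that the symmetrization of $\xi$ annihilates every spherical harmonic of positive degree. Spherical harmonics span a dense subspace of the continuous functions, so this symmetrization is $\nu$. Q.E.D.

In low dimensions, (16) evaluates to

$$R^*=\log\frac{1+\sqrt{1+a^2}}2\quad(d=2),\qquad R^*=\frac12\log(1+a^2)+\frac{\arctan a}a-1\quad(d=3).$$

For general $d$, the inequality $\varphi(t)\ge t^2/2-t^4/4$ and the moments of $\nu$ give

$$R^*\ge\frac{a^2}{2d}\Big(1-\frac{3a^2}{2(d+2)}\Big).$$

By contrast, an allocation on an orthonormal basis has $R(\xi)\le\frac1{2d}\log(1+a^2)$, as we see by taking $w$ to be its least sampled vector. Thus, as $d$ grows, the uniform allocation recovers the entire normal exponent $a^2/(2d)$. A basis retains at most the fraction $\log(1+a^2)/a^2$, which is about 69% when $\delta=\sigma$.

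The design points should be spread deterministically. If they are drawn independently from $\nu$, averaging (14) over the design bounds the exponent by $-\log\int e^{-\varphi(ax^{(1)})}\nu(dx)$. This is strictly below $R^*$ by Jensen's inequality.

## 4. Sequential Procedures Without Normality

Allocations are usually learned sequentially, and many algorithms for this purpose assume normal output. Their exponents need not equal the static ones that they target (Goldberger 2026). We now show how to carry over whatever exponent such an algorithm has, without analyzing the algorithm itself.

A *procedure* with budget $n$ selects $n$ points of $\mathcal X$ sequentially, possibly at random, and returns a decision in an arbitrary measurable space. Write $P^{\mathcal N}_\beta$ for probability under independent $\mathcal N(0,\sigma^2)$ residuals.

**Theorem 4.** *Let $0<\gamma\le\frac12$. There are positive constants $G_0$, $C$, and $n_0$, depending only on $\mathcal X$ and $\gamma$, with the following property. For any procedure $\pi$ with budget $n\ge n_0$, there is a procedure $\pi'$ using at most $(1+\gamma)n$ samples such that*

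$$P_\beta(\pi'\text{ decides in }D)\ \le\ n^C\Big[P_\beta^{\mathcal N}(\pi\text{ decides in }D)^{1-\gamma}+e^{-nG_0}\Big] \tag{17}$$

*for every $\beta$, every measurable set $D$ of decisions, and all admissible residuals.*

**Proof.** Let $\sigma=1$ and $\rho=\sqrt{1+\gamma/2}$. Choose $\zeta_1,\dots,\zeta_K\in\mathcal X$ such that every $x\in\mathcal X$ has a Borel representation $x=\sum_kc_k(x)\zeta_k$ with $\sum_k|c_k(x)|\le\rho$. To do so, take a fine net of $\mathcal X$ together with a basis, and expand in that basis the difference between $x$ and its nearest net point.

*Step 1: Reduction to boundedly many normal variables.* Suppose that we had independent Brownian motions with unit variance and drifts $\mu_k=\beta^\top\zeta_k$. When $\pi$ requests $x$, read the increment $\Delta_k$ of the $k$th path over its next unread interval of length $\rho|c_k(x)|$. Return

$$\rho^{-1}\sum_k\operatorname{sign}(c_k(x))\,\Delta_k,$$

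plus an independent centered normal variable of variance $1-\rho^{-1}\sum_k|c_k(x)|$. Given the past, this response is $\mathcal N(\beta^\top x,1)$, so $\pi$ behaves exactly as under $P_\beta^{\mathcal N}$. The total length read is at most $\rho^2n$, whatever the paths may be.

Divide each path into blocks of length $m=\lfloor\gamma n/(2K)\rfloor$. For $n\ge n_0=4K/\gamma$, we have $m\ge\gamma n/(4K)$. The number of blocks that are ever entered is at most $J=\lfloor\rho^2n/m\rfloor+K$, where

$$J\le6K/\gamma,\qquad mJ\le(1+\gamma)n.$$

The increments within a block are determined by an average slope, with law $\mathcal N(\mu_k,1/m)$, and an independent Brownian bridge whose law does not involve $\beta$.

Collect the bridges and all other auxiliary randomness in a variable $\omega$. Then $\pi$ is reproduced by a routine that requests $J$ slopes $T_1,\dots,T_J$, with dummy requests added if necessary. The index $k_j$ of the $j$th request depends only on $\omega$ and the earlier slopes. For fixed $\beta$, the decision is a measurable function of $\omega$ and the errors $e_j=T_j-\mu_{k_j}$. These errors are independent of $\omega$ and of each other, with common $\mathcal N(0,1/m)$ density $f$.

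*Step 2: Construction of $\pi'$.* Run the same routine, but produce $T_j$ as follows. Collect $m$ actual observations at $\zeta_{k_j}$. Estimate their mean by Theorem 1 with $d=1$ and design space $\{1\}$. Then add a fresh uniform variable on $[-\frac1m,\frac1m]$.

Conditioning on a past event preserves (2). Hence, given the past, the estimate misses $\mu_{k_j}$ by at least $t\in[0,1]$ with probability at most $(75m)^2e^{-m\varphi(t)}$. Let $\tau=\sqrt{2\gamma}\le1$. Using the Lipschitz property of $\varphi$, we obtain

$$P_\beta(|e_j|>\tau)\le2(75m)^2e^{-m\varphi(\tau)}. \tag{18}$$

Similarly, the conditional density of $e_j$ at a point $t\in[-\tau,\tau]$ is at most $m(75m)^2e^{-m\varphi(t)}$. On this interval, $\varphi(t)\ge(1-\gamma)t^2/2$. The conditional density is therefore at most $c\,m^3f(t)^{1-\gamma}$ for an absolute constant $c$.

*Step 3: Comparison.* Let $S_\omega\subseteq[-\tau,\tau]^J$ be the set of error vectors that lead to a decision in $D$. By Step 2 and Hölder's inequality,

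$$P_\beta\big((e_1,\dots,e_J)\in S_\omega\big)\le(cm^3)^J\,\mathbb E\int_{S_\omega}\prod_jf(t_j)^{1-\gamma}\,dt\le(cm^3)^J(2\tau)^{J\gamma}\,P_\beta^{\mathcal N}(\pi\text{ decides in }D)^{1-\gamma}.$$

Add the $J$ bounds (18). Because $J$ is bounded and $m\le n$, this proves (17) with $G_0=\gamma\varphi(\tau)/(4K)$. Q.E.D.

Suppose that a sequence of procedures has error exponent at least $G(\beta)$ under normal residuals. Let $D$ be the set of decisions that are wrong at $\beta$. After accounting for the larger budget, the converted procedures have exponent at least

$$(1-2\gamma)\min\{G(\beta),G_0\},$$

uniformly over admissible residuals. The same conversion works for every $\beta$. Conversely, normal residuals are admissible, so every distribution-free exponent is also attainable under normality. In this sense, normality is asymptotically the worst case as the exponent becomes small.

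The theorem applies to the sequential algorithm of Zhou and Ryzhov (2023). With $\mathcal X$ equal to the standard basis, it applies to every fixed-budget ranking and selection procedure for normal output with a common known variance.

## 5. Conclusion

We have identified the rate function that governs linear belief models when only a variance bound is known. Below an explicit cap, one estimator guarantees it for all error events, and it gives the exact minimax exponent for ordering solutions under a static allocation. On the sphere, for $\delta\le\sigma$, it favors a continuous allocation over any basis. For small exponents, the guarantees of normal theory survive almost intact, including those of sequential procedures.

Several questions remain open. Our estimator uses $n^{O(d^2)}$ tests per candidate, and we make no claim of computational efficiency, although Theorem 4 needs only its scalar version. The lower bound uses residuals whose law depends on $x$, so better rates may be possible for identically distributed residuals. We have also not determined the exact exponents above the cap, or the exact optimum over sequential sampling rules at a fixed tolerance.
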